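# How to do without the HG weights: error-driven learning with no memory beyond the current language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perceptron learners used in Harmonic Grammar (HG) remember more than their current language, because their weights add up past errors. This paper shows that randomization can replace that memory. For any finite set of tableaux known in advance, there is a learner which stores only its current language, moves only between adjacent languages of the HG typology, and converges with probability one on every consistent data sequence. Its expected number of errors is bounded by a polynomial in the number of forms, the number of constraints, and the size of the violation differences, times the inverse margin. The Perceptron bound is instead quadratic in the inverse margin. The construction extends to corrupted data and, with non-adjacent moves and in a form-by-form sense, to infinite languages. The property behind it characterizes the HG typologies among all finite typologies.

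*Keywords: Harmonic Grammar, error-driven learning, triggering, Perceptron, convergence*

## 1 Introduction

A child acquiring a language passes through a series of provisional languages. Error-driven models explain this series with very little machinery. The learner holds one hypothesis, tests it on each incoming form, revises it when the test fails, and forgets the form. In the classical models (Wexler and Culicover 1980; Gibson and Wexler 1994), the hypothesis is a point in the typology, and nothing else is remembered.

Such models have weak guarantees. Gibson and Wexler's learner changes one parameter at a time, and only when the change repairs the current error. It can get trapped in local maxima. Lifting these restrictions can remove the traps (Niyogi and Berwick 1996), but blind search is too slow for a typology of exponential size.

Harmonic Grammar (HG) seems to do better. Its error-driven learner is a Perceptron, whose number of errors is at most the squared ratio of the radius of the data to their margin (Novikoff 1962; Boersma and Pater 2016). Magri (2015) extends this guarantee to the truncated Perceptron, which keeps the weights non-negative, as HG requires.

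But these learners hold more than a point in the typology. Infinitely many weight vectors generate the same language, and the particular vector held by the Perceptron is a running total of its past errors. The convergence proof is a proof about that total. It says nothing about a learner which retains only its language.

This paper shows that the total can be dispensed with. Section 2 defines learners whose only memory is their current language, assuming a finite set of tableaux known in advance. Section 3 constructs a randomized learner of this kind which only moves between adjacent languages. Its expected number of errors has a bound which is linear in the inverse margin, for any constraint set and any order of the data, even if many forms are never heard. For instance, take $n$ binary constraints, $m$ underlying forms, and integer target weights which sum to $W$. The bound is then $4m^2nW$. Section 4 lowers it to $mW$ by allowing non-adjacent moves, treats corrupted data and infinite languages, and proves a converse.

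I know of no earlier bound of this kind for a learner which stores only its language. Cutting-plane learners make far fewer errors than the Perceptron in the worst case, but they store past data or a matrix (Maass and Turán 1994). Iterative learners identify half-spaces in the limit, but their hypotheses may carry additional state (Khazraei, Kötzing, and Seidel 2020). Blanchard (2024) and Yu and Blanchard (2026) prove lower bounds for algorithms with little memory. Those bounds do not assume a short list of possible data known in advance, and thus do not conflict with the results below.

Several ingredients are borrowed. The *profile* of a language, defined below, generalizes the parameters of Chow (1961), and its polyhedral geometry is familiar from Elizalde and Woods (2007). Replacing a point of a polytope by a random vertex with the right mean is a standard device (Carr and Vempala 2002; Koolen, Warmuth, and Kivinen 2010). Trading memory for randomness is the theme of Raghavan and Snir (1994). Non-negativity is handled through the dummy data of Magri (2015).

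## 2 Error-driven learning without weights

This section defines the learning model and shows that two obvious update rules fail.

### 2.1 Languages

Fix $n$ constraints and a finite set $X$ of $m$ underlying forms. Each form $x$ has finitely many candidates $y$, with violation vectors $C(x,y)\in\mathbb N^n$. I assume that different candidates for the same form have different violation vectors.

A *map* $g$ chooses a candidate $g(x)$ for each form. A weight vector $\theta\ge 0$ *generates* $g$ if, for every $x$, the candidate $g(x)$ is the unique minimizer of the penalty $\langle\theta,C(x,y)\rangle$. A map generated in this way is a *language*, and the set $\mathcal T$ of languages is the *typology*.

Two languages are *adjacent* if the regions of weight vectors which generate them share a boundary of dimension $n-1$. Adjacent languages differ in how they resolve a single trade-off among constraints. Passing from one to the other is thus the HG counterpart of resetting one parameter.

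### 2.2 Algorithmic core

The learner starts from an arbitrary language $g_0$ and repeats the steps in (1).

**(1)**
 a. Receive a pair $(x,y)$ of an underlying form and one of its candidates.
 b. If the current language $g$ maps $x$ to $y$, do nothing.
 c. Otherwise, count an error and draw the next language from a probability distribution on $\mathcal T$ which depends only on $g$ and $(x,y)$.

The tableaux belong to the framework, and step (1c) may consult them. The learner is not told which forms will ever occur. It has no weights, counters, or clock. Each pair may be chosen by an adversary who has watched the whole run so far.

The learner is *gradual* if it only ever moves to an adjacent language. It is *greedy* if it only ever moves to a language which maps $x$ to $y$. These are the counterparts of Gibson and Wexler's two restrictions.

### 2.3 Quantities which appear in the error bounds

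The pairs fed to the learner come from a *training set*, which need not cover $X$. The training set is *consistent* with a weight vector $\theta^*\ge0$, with *gap* $\gamma>0$, if every training pair $(x,y)$ satisfies (2).

$$\langle\theta^*,\,C(x,z)-C(x,y)\rangle\ \ge\ \gamma\qquad\text{for every candidate } z\ne y \tag{2}$$

The *profile* $v(g)$ of a map is the total number of violations of its outputs, constraint by constraint. The *deficit* $\Delta$ measures how much worse the initial language is than the best one, as judged by $\theta^*$.

$$v(g)=\sum_{x\in X}C(x,g(x)),\qquad \Delta=\langle\theta^*,v(g_0)\rangle-\min_{g\in\mathcal T}\langle\theta^*,v(g)\rangle \tag{3}$$

Let $D_k$ be the difference between the largest and the smallest value of $v_k(g)$ over $\mathcal T$, and let $D=\|(D_1,\dots,D_n)\|$. Let the *radius* $\rho$ be the largest norm of a difference $C(x,z)-C(x,y)$ in any tableau. If all violation differences are at most $b$ in absolute value, then $D_k\le mb$, $D\le mb\sqrt n$, and $\rho\le b\sqrt n$.

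The *dummy data* are the unit vectors $e_1,\dots,e_n$. The *margin* $\mu$ is the one which appears in Magri's bound for the truncated Perceptron. It is the maximum, over vectors $\theta$ of norm one, of the smallest product of $\theta$ with a difference in (2) or with a dummy vector. It is positive for every consistent training set (Magri 2015, Lemma 1). Choosing $\theta^*$ to attain this maximum yields (4), by the Cauchy–Schwarz inequality.

$$\frac{\Delta}{\gamma}\ \le\ \frac{\min(D,\,m\rho)}{\mu} \tag{4}$$

### 2.4 The problem of collateral changes

Correcting one output usually forces other outputs to change. A learner of the form (1) cannot tell which of those have already been confirmed by the data.

To illustrate, take three constraints and four forms with two candidates each. Every candidate violates exactly one constraint, once. The form $x_1$ pits $C_1$ against $C_2$, the form $x_2$ pits $C_2$ against $C_3$, and both $x_3$ and $x_4$ pit $C_1$ against $C_3$. The six languages correspond to the orders of the weights, and I write 312 for $\theta_3>\theta_1>\theta_2$. Consecutive languages in (5) are adjacent, as are the first and the last.

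**(5)**

| language | 123 | 132 | 312 | 321 | 231 | 213 |
|---|---|---|---|---|---|---|
| profile | (0,1,3) | (0,2,2) | (2,2,0) | (3,1,0) | (3,0,1) | (1,0,3) |

Suppose that the target is 123, that only $x_1$ and $x_2$ are heard, and that the learner is at 312. It errs on $x_2$, and so do both adjacent languages. A learner which is both gradual and greedy is therefore stuck.

Now consider a learner which repairs each error while changing as few outputs as possible. It moves from 312 to 231. There it errs on $x_1$ and returns to 312, so that it cycles forever.

## 3 The gradual profile learner

This section gives a gradual rule whose collateral changes cancel out on average, whatever the target is.

### 3.1 The neighbors of a language

For a language $g$, let $K(g)$ be the cone of non-negative combinations of the dummy vectors and of the differences $C(x,z)-C(x,g(x))$, for all forms $x$ and all candidates $z\neq g(x)$. A *trade-off* of $g$ is an extreme ray of $K(g)$ which contains no dummy vector.

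For each trade-off $r$, define a map $g^r$ as follows. Among the candidates $z$ such that $C(x,z)-C(x,g(x))$ lies on $r$, let $g^r(x)$ be the one for which this difference is longest. The candidate $g(x)$ always qualifies, with difference zero.

**Lemma 1.** *The cone $K(g)$ is generated by its extreme rays. For each trade-off $r$, the map $g^r$ is a language adjacent to $g$, and $v(g^r)-v(g)$ is a non-zero integer vector on $r$.*

The proof is in Appendix A.1.

### 3.2 The update rule

Suppose that $g$ errs on $(x,y)$. If the learner could correct that one output and leave the others alone, its profile would change by $d=C(x,y)-C(x,g(x))$. This vector belongs to $K(g)$. By Lemma 1, it can be written as in (6), where $r$ ranges over the trade-offs of $g$ and the vector $s$ collects the dummy vectors.

$$d=\sum_r\lambda_r\,\bigl(v(g^r)-v(g)\bigr)+s,\qquad \lambda_r\ge0,\quad s\ge 0 \tag{6}$$

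Any such decomposition will do. The *gradual profile learner* performs step (1c) as in (7).

**(7)** Let $\tau=1/\max(1,\sum_r\lambda_r)$. Move to each neighbor $g^r$ with probability $\tau\lambda_r$, and stay at $g$ with the remaining probability.

The next language $g'$ then satisfies (8), component by component.

$$\mathbb E\,v(g')\ \le\ v(g)+\tau d \tag{8}$$

The probabilities in (7) can be computed in time polynomial in the size of the tableaux. Indeed, a generator of $K(g)$ spans an extreme ray exactly when it is not a non-negative combination of the generators off that ray. This is a linear programming question, and so is (6).

### 3.3 Sketch of the analysis on the example

Return to the learner at 312 which errs on $x_2$. Here $d=(0,-1,1)$. Moving to 132 changes the profile by $(-2,0,2)$, and moving to 321 changes it by $(1,-1,0)$. The decomposition (6) reads

$$(0,-1,1)=\tfrac12\,(-2,0,2)+(1,-1,0).$$

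The learner thus moves to 132 with probability $1/3$ and to 321 with probability $2/3$.

More often than not, this move leads away from the target. But consider the target weights $\theta^*=(3,2,1)$. The total penalty is 10 at 312, 6 at 132, and 11 at 321. Its expected value thus drops from 10 to $28/3$. By (8), the expected penalty drops for every non-negative weight vector consistent with the current pair. The learner therefore makes progress without knowing $\theta^*$.

### 3.4 Convergence

One difficulty remains. The progress is proportional to $\tau$, and $\tau$ is tiny when the terms of (6) nearly cancel. The proof in Appendix A.2 shows that this cannot happen too often. A step with tiny $\tau$ changes the profile by a non-zero integer vector while hardly raising any component on average. The profiles lie in a bounded box, which leaves room for few such steps.

**Theorem 1.** *Fix a finite set of tableaux, and a training set consistent with $\theta^*\ge0$ with gap $\gamma$. From any initial language and on any sequence of training pairs, the expected number of errors of the gradual profile learner is at most*

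$$D^2+(1+2D\rho)\,\frac{\Delta}{\gamma}. \tag{9}$$

*In particular, it is at most $4D^2\rho/\mu$, and the learner converges with probability one.*

For binary constraints and integer target weights with sum $W\ge1$, we can take $\gamma=1$, and $\Delta\le mW$. This gives the bound $4m^2nW$ announced in Section 1.

The bound (9) depends on the target only through a ratio of penalty differences. It can thus be polynomial where the Perceptron is exponential, a weakness of HG learning discussed by Magri (2016). A standard example has two-candidate forms with differences $e_i-(e_1+\dots+e_{i-1})$, for $i=2,\dots,n$. Any consistent non-negative integer weights have $\theta_n\ge2^{n-2}$. The truncated Perceptron started at zero therefore needs at least that many errors to become consistent. Yet the weights $\theta^*_i=2^{i-1}$ give $\gamma=1$ and $\Delta<n$, so that (9) is $O(n^3)$.

Unlike the Perceptron bound, (9) grows with the number of forms. No gradual learner can avoid this. Take one two-candidate form for each difference in $\{-1,0,1\}^n$ whose first entry is $1$ and whose last entry is $-1$. Start from the language generated by $e_n$, and train on the single difference $(1,-1,\dots,-1)$. The margin is at least $1/(2n)$, as witnessed by $(n,1,\dots,1)$. Yet the only consistent language differs from the initial one on all $m=3^{n-2}$ forms, and each gradual move changes just one form.

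## 4 Extensions and a converse

This section drops gradualness, allows corrupted data and infinite languages, and determines how far the method reaches.

### 4.1 Jumping and greedy learners

Let $S$ be a set of pairs which all hold in some language, and let $\mathcal T(S)$ be the set of languages in which they hold. Let $N(S)$ be the cone generated by the dummy vectors and by the differences $C(x,z)-C(x,y)$, for $(x,y)\in S$ and $z\neq y$. The next lemma, proved in Appendix A.3, says that any map can be replaced by a lottery over languages at no expected cost.

**Lemma 2.** *For every map $f$, there is a random language $g'\in\mathcal T(S)$ such that $v(f)-\mathbb E\,v(g')\in N(S)$.*

After an error on $(x,y)$, let $f$ be the *patched* map which sends $x$ to $y$ and agrees with $g$ elsewhere. The *jumping* profile learner draws its next language from Lemma 2 with $S=\emptyset$. It satisfies (8) with $\tau=1$. The *greedy* profile learner uses $S=\{(x,y)\}$, and therefore repairs every error on a consistent training set at once.

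**Theorem 2.** *Under the assumptions of Theorem 1, the jumping and the greedy profile learners each make at most $\Delta/\gamma$ errors in expectation. In particular, they make at most $m\rho/\mu$.*

Each of Gibson and Wexler's two restrictions is thus compatible with an error bound linear in the inverse margin, in every finite HG typology. Their conjunction is not even compatible with convergence, as Subsection 2.4 shows.

### 4.2 Noisy learning setting

A *corrupted* pair consists of any form together with any of its candidates. Let $\Gamma\le\rho\|\theta^*\|$ be the largest difference in penalty, according to $\theta^*$, between two candidates for the same form.

**Theorem 3.** *Suppose that the sequence in Theorem 1 also contains at most $c$ corrupted pairs, and let $B=c+(\Delta+c\Gamma)/\gamma$. The expected number of errors is at most $B$ for the jumping profile learner, and at most $D^2+(1+2D\rho)B$ for the gradual one.*

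*Furthermore, on an entirely arbitrary sequence of pairs $(x_t,y_t)$, the languages $g_t$ of the jumping learner satisfy (10) for every constraint $C_k$ and every time $T$.*

$$\mathbb E\sum_{t<T}\bigl(C_k(x_t,g_t(x_t))-C_k(x_t,y_t)\bigr)\ \le\ D_k \tag{10}$$

Inequality (10) needs neither consistency nor a margin, and so it also covers variable data. However long the run, the learner's outputs violate a binary constraint at most $m$ more times than the data do, in expectation.

### 4.3 Infinite languages

The guarantees of Magri (2015) assume bounded violation differences. This assumption can fail when words are arbitrarily long. The truncated Perceptron can then err infinitely often on one and the same short form, as shown in Appendix A.4.

Let $X$ now be countable, with each tableau as in Subsection 2.1. Fix numbers $p_x>0$ such that $\sum_x p_x\max_y\|C(x,y)\|$ is finite. These numbers need bear no relation to the frequencies of the forms. Redefine the profile as $v(g)=\sum_xp_xC(x,g(x))$. Allow as hypotheses all *limit languages*, namely the maps which agree with some HG language on each finite set of forms.

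**Theorem 4.** *For any such family of tableaux, known in advance, there is a learner of the form (1) over limit languages with the following property. Suppose that some real vector $\theta^*\ge0$ satisfies (2) for each training pair $(x,y)$, with a gap $\gamma_x>0$ which may depend on $x$. Then, on any sequence of training pairs, the expected number of errors on the form $x$ is at most $\langle\theta^*,v(g_0)\rangle/(p_x\gamma_x)$.*

With probability one, each form thus causes only finitely many errors, even when the radius is infinite and the margin is zero.

### 4.4 A characterization of HG typologies

The analysis of the jumping learner rests on a property which can be stated without constraints. Let $\mathcal T$ be any non-empty set of maps over finitely many forms and candidates. A *cost system* assigns to each possible target $h\in\mathcal T$ non-negative integer costs $\ell_h(x,z)$, which vanish exactly when $z=h(x)$. The cost of a map is $\ell_h(f)=\sum_x\ell_h(x,f(x))$.

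Call $\mathcal T$ *correctable* if some cost system has the following property. For every map $f$ obtained by changing one output of a member of $\mathcal T$, there is a random $g'\in\mathcal T$ such that $\mathbb E\,\ell_h(g')\le \ell_h(f)$ for all targets $h$ at once. In words, the changes needed to stay inside the typology do no harm on average.

**Theorem 5.** *A non-empty set of maps over finitely many forms and candidates is correctable if and only if it is the HG typology of some constraint set.*

The proof is in Appendix A.5, together with an Optimality Theory typology which is not correctable. The theorem delimits the present method. It does not say that other typologies are hard to learn.

## 5 Conclusions

Guarantees for error-driven learning in HG have relied on weights which accumulate the learner's history. When the tableaux are finite and known, that history is not needed. A learner can keep only its current language, move to a random neighbor after an error, and converge within a bound linear in the inverse margin. The weights then appear only in the definition of the typology and in the analysis.

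One question remains open. Nothing in Theorems 1 and 2 prevents the ratio $\Delta/\gamma$ from being exponential in the number of constraints. I have not determined whether some learner of the form (1) always achieves a bound polynomial in the size of the tableaux alone.

## A Appendices

### A.1 Proof of Lemma 1

The language $g$ is defined by finitely many strict inequalities, so some strictly positive weight vector generates it. That vector has a positive product with every generator of $K(g)$, including the dummy vectors. Hence $K(g)$ is a pointed polyhedral cone. Such a cone is generated by its extreme rays, and each extreme ray contains one of the original generators. Furthermore, for each extreme ray $r$, some vector $\theta$ has product zero with the points of $r$ and a positive product with all other points of the cone.

Let $r$ be a trade-off, take such a $\theta$, and let $u$ be a non-zero point of $r$. No dummy vector lies on $r$, so $\theta$ is strictly positive. For each form $x$, the candidates of least penalty under $\theta$ are exactly those $z$ with $C(x,z)-C(x,g(x))\in r$.

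For small $\varepsilon>0$, the vectors $\theta\pm\varepsilon u$ are positive and only break these ties. Distinct candidates have distinct violation vectors, so $\theta+\varepsilon u$ generates $g$ and $\theta-\varepsilon u$ generates $g^r$. The same holds for every vector near $\theta$ in the hyperplane orthogonal to $u$. Thus $g^r$ is a language adjacent to $g$.

Finally, $v(g^r)-v(g)$ is a sum of integer vectors on $r$. At least one of them is non-zero, because $r$ contains a generator which is not a dummy vector. ∎

### A.2 Proofs of Theorems 1, 2, and 3

Let $g_t$ be the language held when the pair $(x_t,y_t)$ arrives. Write

$$v_t=v(g_t),\qquad \delta_t=v_{t+1}-v_t,\qquad d_t=C(x_t,y_t)-C(x_t,g_t(x_t)).$$

Set $\tau_t=0$ if no error occurs at time $t$. At an error, let $\tau_t$ be as in (7) for the gradual learner, and let $\tau_t=1$ for the other two learners. Let $\mathbb E_t$ denote expectation given the past and the current pair. All sums range over $t<T$, for an arbitrary $T$. Theorems 1 and 2 are the case $c=0$.

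*First step: the sum of the $\tau_t$ is bounded.* For the gradual and the jumping learners, (8) and $\theta^*\ge0$ give (11).

$$\mathbb E_t\langle\theta^*,\delta_t\rangle\ \le\ \tau_t\langle\theta^*,d_t\rangle \tag{11}$$

For the greedy learner, (11) follows from Lemma 2. Indeed, the patched map has profile $v_t+d_t$, and $\theta^*$ has a non-negative product with every point of $N(\{(x_t,y_t)\})$ when the pair is a training pair.

At an error on a training pair, $\langle\theta^*,d_t\rangle\le-\gamma$ by (2). On a corrupted pair, $\langle\theta^*,d_t\rangle\le\Gamma$ and $\tau_t\le1$. Also, $\langle\theta^*,v_T-v_0\rangle\ge-\Delta$ by (3). Summing (11) therefore gives

$$-\Delta\ \le\ c\,\Gamma-\gamma\,\mathbb E\sum_{t\text{ not corrupted}}\tau_t .$$

The corrupted pairs contribute at most $c$ to the sum of all the $\tau_t$, which proves (12).

$$\mathbb E\sum_t\tau_t\ \le\ c+\frac{\Delta+c\Gamma}{\gamma}=B \tag{12}$$

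For the jumping and the greedy learners, the left-hand side is the expected number of errors before time $T$. Letting $T$ grow proves their bounds.

*Second step: the number of gradual moves is bounded.* Let $\bar v$ be the componentwise maximum of the profiles of all languages, and let $Q_t=\|\bar v-v_t\|^2$. Then $\bar v-v_t\ge0$ and $0\le Q_t\le D^2$. Expanding the square gives

$$Q_{t+1}-Q_t=\|\delta_t\|^2-2\langle\bar v-v_t,\delta_t\rangle .$$

Let $q_t$ be the conditional probability of a move at time $t$. By Lemma 1, a move has $\|\delta_t\|\ge1$, so that $\mathbb E_t\|\delta_t\|^2\ge q_t$. Since $\bar v-v_t\ge0$, inequality (8) gives

$$\mathbb E_t\langle\bar v-v_t,\delta_t\rangle\ \le\ \tau_t\langle\bar v-v_t,d_t\rangle\ \le\ \tau_tD\rho .$$

Hence $\mathbb E_t(Q_{t+1}-Q_t)\ge q_t-2D\rho\,\tau_t$. Summing and using (12) yields (13).

$$\mathbb E\sum_tq_t\ \le\ D^2+2D\rho B \tag{13}$$

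*Third step: every error is counted by (12) or by (13).* By rule (7), each error has $\tau_t=1$ or $q_t=1$. The number of errors is thus at most $\sum_t(\tau_t+q_t)$, whose expectation is at most $D^2+(1+2D\rho)B$. Letting $T$ grow proves (9) and its noisy version. A number of errors with finite expectation is finite with probability one.

The bounds in terms of $\mu$ follow from (4). For the gradual learner, the case $D=0$ is trivial. Otherwise $D\ge1$, $\rho\ge1$, and $\mu\le1$, so that $D^2+(1+2D\rho)D/\mu\le4D^2\rho/\mu$.

Finally, the jumping learner satisfies $\mathbb E_t\delta_t\le d_t$ on every pair, since both sides vanish when there is no error. Summing gives $\mathbb E\sum_t(-d_t)\le v_0-\mathbb E\,v_T$. The $k$th component of the right-hand side is at most $D_k$, which proves (10). ∎

### A.3 Proof of Lemma 2

Let $P$ be the convex hull of the profiles of the languages in $\mathcal T(S)$. The claim is that $v(f)$ belongs to the polyhedron $P+N(S)$. Suppose it does not. Then a separating vector $\theta$ has non-negative products with the points of $N(S)$ and satisfies (14).

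$$\langle\theta,v(f)\rangle<\langle\theta,v(g)\rangle\qquad\text{for all } g\in\mathcal T(S) \tag{14}$$

Take a strictly positive vector which generates some language in $\mathcal T(S)$, and add a small multiple of it to $\theta$. Now $\theta$ has a positive product with every generator of $N(S)$, and (14) still holds. A further small perturbation preserves both facts and removes all ties between candidates.

The resulting $\theta$ generates a language $g\in\mathcal T(S)$. This language minimizes the penalty on each form separately, so $\langle\theta,v(g)\rangle\le\langle\theta,v(f)\rangle$. This contradicts (14). ∎

### A.4 Proof of Theorem 4, and failure of the truncated Perceptron

The limit languages form a closed subset of a product of finite sets, and thus a compact set. The profile is continuous on this product, because its series converges uniformly. The convex hull $P$ of the profiles of the limit languages is therefore compact, and $P+\mathbb R^n_{\ge0}$ is closed.

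Suppose that a map $f$ had its profile outside $P+\mathbb R^n_{\ge0}$. Then some $\theta\ge0$ would satisfy (14) for all limit languages, with a uniform slack. The profiles are bounded, so this would survive a small perturbation of $\theta$. Ties occur only on countably many hyperplanes, so the perturbed vector can be chosen positive and free of ties. It then generates a language whose total penalty is at most that of $f$, a contradiction.

Hence every map $f$ admits a random limit language $g'$, with finitely many possible values, such that $\mathbb E\,v(g')\le v(f)$. Let the learner apply this fact to the patched map after each error. An error on $x$ then lowers the expected value of the non-negative quantity $\langle\theta^*,v(g_t)\rangle$ by at least $p_x\gamma_x$. No step raises it in expectation. Summing over time proves the bound. ∎

For comparison, the truncated Perceptron starts from zero weights. It errs on a difference $a$ (loser minus winner) whenever $\langle\theta,a\rangle\le0$. It then adds $a$ to $\theta$, leaving unchanged any weight which would become negative. The differences

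$$a=(1,-1),\qquad a'_j=(j+1,\,-2j),\qquad a''_j=(-j,\,2j+1)\qquad(j\ge1)$$

are all consistent with $\theta^*=(2,1)$. Suppose that $\theta_1\le\theta_2$, as holds initially, and feed the following three data.

1. Feed $a'_j$ with $j>3\theta_2$. This is an error, after which $\theta_1>3\theta_2$.
2. Feed $a''_j$ with $j>\theta_1$. This is an error, after which $\theta_2\ge\theta_1+2$.
3. Feed $a$. This is an error, after which $\theta_1\le\theta_2$ holds again.

The cycle can be repeated forever, and the single difference $a$ causes infinitely many errors.

### A.5 Proof of Theorem 5

Suppose that $\mathcal T$ is an HG typology. Each $h\in\mathcal T$ is generated by some integer vector $\theta^h\ge0$. Set $\ell_h(x,z)=\langle\theta^h,C(x,z)-C(x,h(x))\rangle$. This is a cost system, and $\ell_h(f)=\langle\theta^h,v(f)-v(h)\rangle$. Lemma 2 with $S=\emptyset$ gives $\mathbb E\,v(g')\le v(f)$, and hence $\mathbb E\,\ell_h(g')\le\ell_h(f)$ for all $h$.

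Conversely, suppose that $\mathcal T$ is correctable. Introduce one constraint for each $h\in\mathcal T$, with violations $C_h(x,z)=\ell_h(x,z)$. A candidate $h(x)$ differs from all its competitors on $C_h$. Give extra violations, where needed, to the candidates which no member of $\mathcal T$ selects, so that all the violation vectors in each tableau are distinct. Putting all the weight on $C_h$ generates $h$. Thus every member of $\mathcal T$ is a language of this constraint set.

Now let $\theta\ge0$ generate some map $g^*$. Let $g$ minimize $L=\sum_h\theta_h\ell_h$ over $\mathcal T$, and suppose that $g(x)\ne g^*(x)$ for some $x$. The candidate $g(x)$ has received no extra violations, so

$$\sum_h\theta_h\ell_h(x,g^*(x))\ \le\ \langle\theta,C(x,g^*(x))\rangle\ <\ \langle\theta,C(x,g(x))\rangle\ =\ \sum_h\theta_h\ell_h(x,g(x)).$$

Changing the output of $g$ at $x$ to $g^*(x)$ therefore yields a map $f$ with $L(f)<L(g)$. Correctability provides a random $g'\in\mathcal T$ with $\mathbb E\,L(g')\le L(f)$. This contradicts the choice of $g$. Hence $g^*=g\in\mathcal T$. ∎

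Here is an Optimality Theory typology which is not correctable. Take three constraints and three forms. The first candidate of $x_i$ violates only $C_i$, and the second violates the other two constraints. The second candidate wins exactly when $C_i$ is top-ranked. The typology thus consists of the three maps which choose the second candidate for exactly one form.

Suppose that this were an HG typology. There would be linear functions $t_1,t_2,t_3$ of the weights, each taking both signs on the positive orthant, with exactly one of them positive at every positive point where none vanishes. On crossing the hyperplane $t_1=0$, another $t_j$ would have to change sign in the opposite direction. That $t_j$ would then be a negative multiple of $t_1$. The two could never both be negative, which excludes one of the three maps.
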